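# Byzantine-resilient learning under constraints: a geometry-free price of robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies smooth convex learning with inequality constraints when an α-fraction of m workers may report arbitrary gradients. In the bounds of Ding, Wei, Yu, and Jovanović, the error caused by these workers grows with the Bregman radius R of the domain, which can exceed its diameter W by a factor of order $\sqrt d$. We remove this dependence in every normed space. For $\alpha\le1/3$, noise level V, and constant confidence, the optimality gap after T rounds is $O\big(T^{-2}+VR/\sqrt{mT}+\alpha\sqrt{\log(e/\alpha)}\,VW/\sqrt T\big)$. The last term is optimal on every domain up to its logarithm. On the cube and the simplex we remove that logarithm too. The constraint violation is $O(T^{-2})$, where the earlier bound decays as $T^{-1/2}$.**

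## I. Introduction

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, and let $\mathcal D$ be an unknown distribution. We consider the convex program

$$\underset{w\in\mathcal W}{\text{minimize}}\ \ F(w):=\mathbb E_{\zeta\sim\mathcal D}[f(w;\zeta)]\qquad\text{subject to}\ \ g_j(w)\le0,\ \ j=1,\dots,k.\tag{1}$$

In each of T rounds, a master evaluates the constraints and their gradients at one point, and asks each of m workers for one stochastic gradient there. An α-fraction of the workers are Byzantine. They may collude, and they may read the honest answers before giving their own.

Ding, Wei, Yu, and Jovanović [1] bound both the optimality gap and the constraint violation by $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$ when the dual norm is 2-smooth. Their coefficient of $\alpha/\sqrt T$ grows with R because their filter tests the norm of each worker's cumulative gradient. Honest noise spread over many directions can have a large norm, and an adversary can spend the same allowance on the one direction that matters.

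*Our contribution:* We test each worker along its own adaptively chosen directions. For every norm and $\alpha\le1/3$, with probability at least $1-\delta$, this gives

$$F(w_T)-F(w^\star)\le C\left(\frac{\beta_FR^2}{T^2}+\frac{V\big(R+W\sqrt{\log(4/\delta)}\big)}{\sqrt{mT}}+\frac{\alpha\sqrt{\log(e/\alpha)}\,VW}{\sqrt T}\right),$$

where $\beta_F$ is the smoothness parameter of F. We also prove the following.

- An error of order $\alpha VW/\sqrt T$ is unavoidable on every domain.
- On the cube, the minimax statistical error has order $V(\sqrt{d/m}+\alpha)/\sqrt T$ for $d\le mT$. The algorithm of [1] can suffer $\alpha V\sqrt{d/T}$ there, however large m is.
- The constraint violation is $O(T^{-2})$, with no statistical or Byzantine term.

The general screening rule needs exponential computation at the master. A second rule runs in polynomial time on the simplex. A third is efficient whenever linear optimization over $\mathcal W$ is. It retains R in the Byzantine term, but gives the $T^{-2}$ improvements for all $\alpha<1/2$.

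*Related work:* Removing workers whose cumulative statistics stray from a median is due to Alistarh, Allen-Zhu, and Li [2]. They proved Euclidean bounds that match up to logarithms and remarked that acceleration is possible. References [1], [3] extend their filter to mirror descent. Recent work treats acceleration with heterogeneous data [4], [5] and aggregation of momenta in arbitrary norms [6]. We know of no earlier bound for (1) whose Byzantine term is nearly optimal in every norm.

Dimension-free contamination errors are known for static estimation. Qiao and Valiant [7] obtain order $\alpha/\sqrt T$ for discrete distributions from untrusted batches. Jain and Orlitsky [8] compare batches with a median in each test direction, and [9] treats general norms. Online Euclidean mean estimation is studied in [10]. In (1), the adversary also influences where later gradients are sampled. Keeping one expert for each subset of participants appears in collaborative prediction [11].

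Our primal step combines accelerated stochastic approximation [12] with the linearized constraints of Zhang and Lan [13], who obtain the $T^{-2}$ rate with exact gradients. The movement-based stepsize follows [14]. For stochastic gradients without an adversary, Lu and Xiao [15] use a cheaper penalty step and obtain an $O(T^{-3/4})$ violation that holds surely.

*Paper outline:* Section II gives the model and the algorithm. Section III bounds the cumulative gradient error, and Section IV derives the upper and lower bounds. Section V lists open questions.

*Notation:* The norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. A function G is β-smooth if $\|\nabla G(x)-\nabla G(y)\|_*\le\beta\|x-y\|$. We write $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$, KL for relative entropy, and $[m]=\{1,\dots,m\}$. The absolute constant C may change between occurrences.

## II. Assumptions and algorithm

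*Assumption 1 (Basic properties):*

(i) The domain has diameter $W>0$. The function φ is continuously differentiable and 1-strongly convex on $\mathcal W$, and $D(x,y)\le R^2$ there.

(ii) The functions F and $g_j$ are convex on $\mathcal W$, with smoothness parameters $\beta_F$ and $\beta_j$.

(iii) Problem (1) has a solution $w^\star$.

*Assumption 2 (Lagrange multipliers):* Some $\lambda^\star\ge0$ satisfies $F(w)+\sum_j\lambda_j^\star g_j(w)\ge F(w^\star)$ on $\mathcal W$.

*Assumption 3 (Workers):* A fixed unknown set H of $(1-\alpha)m$ workers is honest, with $\alpha\in[0,1/2)$. Given the history $\mathcal F_{t-1}$, their reports at the query $x_t$ are independent, have mean $\nabla F(x_t)$, and lie within dual distance $V>0$ of that mean. The other reports are arbitrary.

This is the model of [1] without 2-smoothness of the dual norm. The master knows $\alpha,V,W,R,\beta_F$, but not $\lambda^\star$. A round-t quantity is *predictable* if it is $\mathcal F_{t-1}$-measurable.

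Fix $\delta\in(0,1)$, and put $L=\log(4/\delta)$, $s=(1-2\alpha)m$, and $n=\lceil s/4\rceil$. The three screening rules below have the rates

$$\begin{aligned}
\varepsilon_1&=\frac V{\sqrt{sT}}\Big(R+W\sqrt L+\alpha W\sqrt{m\log(e/\alpha)}\Big),\\
\varepsilon_2&=\frac V{\sqrt{sT}}\Big(R+W\sqrt{L+\log N}+\alpha W\sqrt m\Big),\\
\varepsilon_3&=\frac V{\sqrt{sT}}\big(R+W\sqrt L\big)+\frac{\alpha V}{\sqrt T}\Big(R+W\sqrt{\log(em/s)}\Big).
\end{aligned}\tag{2}$$

Rule 2 uses a set $\mathcal U$ of N points whose convex hull contains $\mathcal W$. For that rule, W denotes the diameter of $\mathcal U$. Let ε be the rate of the chosen rule, and set

$$\mathcal E=T\varepsilon,\qquad\gamma=\frac{\mathcal E}{R^2}+\frac{4\beta_F}T,\qquad a_t=\frac tT,\qquad A_t=\sum_{r\le t}a_r.$$

---

**Algorithm 1** (Audited accelerated descent)

Start from $z_0=w_0\in\mathcal W$, $\Omega_1=[m]$, and $\gamma_1=\gamma$. For $t=1,\dots,T$:

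1. Query all workers at $x_t=(A_{t-1}w_{t-1}+a_tz_{t-1})/A_t$.
2. Call a report *central* if more than m/2 reports lie within 2V of it. Replace each noncentral report by the first central one. Let $y_t^i$ be $a_t$ times the resulting report of worker i.
3. Write $\bar y_t(S)$ for the average of $y_t^i$ over S, with $\bar y_t(\emptyset)=0$. Compute
$$z_t=\operatorname*{argmin}_{z\in\mathcal X_t}\ \langle\bar y_t(\Omega_t),z\rangle+\gamma_tD(z,z_{t-1}),$$
where $\mathcal X_t=\{z\in\mathcal W:\ g_j(x_t)+\langle\nabla g_j(x_t),z-x_t\rangle\le0\text{ for all }j\}$.
4. Set $w_t=(A_{t-1}w_{t-1}+a_tz_t)/A_t$, $D_t=D(z_t,z_{t-1})$, and $\gamma_{t+1}=\gamma_t(1+D_t/(4R^2))$.
5. Obtain $\Omega_{t+1}\subseteq\Omega_t$ from the screening rule. If $\alpha=0$, keep all workers.

Output $w_T$.

---

Convexity gives $w^\star\in\mathcal X_t$, so step 3 is feasible. Unlike the proximal step in [1], it contains k affine constraints. Put $P_t=\sum_{r\le t}D_r$. For a sequence $v=(v_r)$, put $Y_t^i(v)=\sum_{r\le t}\langle y_r^i,v_r\rangle$. The sequence $(z_r-u)$ is written $z-u$.

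**Rules 1 and 2.** These rules maintain a finite set of *auditors*. Auditor κ has a predictable set $S_t^\kappa\subseteq\Omega_t$ of trusted workers and a point $u_t^\kappa$. If $|S_t^\kappa|>m/2$, define

$$c_{t,i}^\kappa=\frac{\mathbf 1\{i\in S_t^\kappa\}}{|S_t^\kappa|}-\frac{\mathbf 1\{i\in\Omega_t\}}{|\Omega_t|}.$$

Otherwise set $c_{t,i}^\kappa=0$. The vector $q_t^\kappa=\sum_ic_{t,i}^\kappa y_t^i$ measures the auditor's disagreement with the master.

- *Rule 1 (subsets).* The auditors are the subsets $\kappa\subset[m]$ of size $(1-\alpha)m$, and $S_t^\kappa=\kappa\cap\Omega_t$. Starting from $u_0^\kappa=w_0$, let
$$u_t^\kappa=\operatorname*{argmin}_{u\in\mathcal W}\ \langle q_t^\kappa,u\rangle+\gamma D(u,u_{t-1}^\kappa),\qquad D_t^\kappa=D(u_t^\kappa,u_{t-1}^\kappa).$$
Set $K=\alpha m\log(e/\alpha)$ and $\nu=\alpha$.
- *Rule 2 (vertices).* The auditors are the points $\kappa\in\mathcal U$, with $u_t^\kappa=\kappa$ and $D_t^\kappa=0$. The set $S_t^\kappa$ consists of the members of $\Omega_t$ that passed test (4) along $z-\kappa$ in all earlier rounds. Set $K=\log N$ and $\nu=1$.

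There are at most $e^K$ auditors in either case. Let $\theta=\mathcal E/K$ and let $\pi_0$ be uniform. In round t, compute

$$\begin{aligned}
X_t^\kappa&=\langle q_t^\kappa,z_t-u_t^\kappa\rangle-\gamma D_t^\kappa,&\pi_t(\kappa)&\propto\pi_{t-1}(\kappa)e^{X_t^\kappa/\theta},\\
v_t^i&=\frac m2\sum_\kappa\pi_t(\kappa)c_{t,i}^\kappa(z_t-u_t^\kappa),&\Delta_t&=\gamma D_t+\gamma\sum_\kappa\pi_t(\kappa)D_t^\kappa+\theta\,\mathrm{KL}(\pi_t\|\pi_{t-1}).
\end{aligned}\tag{3}$$

We call $M_t=\sum_{r\le t}\Delta_r$ the *movement*. Worker i passes the test along a sequence v in round t if

$$\big|Y_t^i(v)-\operatorname{median}_{j\in[m]}Y_t^j(v)\big|\le2\tau_t,\qquad\tau_t=\frac1\alpha\Big(\frac{M_t}{200}+1000\,\mathcal E\Big).\tag{4}$$

The set $\Omega_{t+1}$ keeps those $i\in\Omega_t$ that pass along their own sequence $v^i$.

**Rule 3 (pairs).** Here we use $\tau_t=V\sqrt{2T}\big(\sqrt{P_t}+R+W\sqrt{\log(2em/n)+L/n}\big)$. Keep $i\in\Omega_t$ if more than m/2 indices $j\in[m]$ satisfy

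$$\max_{u\in\mathcal W}|Y_t^i(z-u)-Y_t^j(z-u)|\le2\tau_t.$$

## III. Preliminaries and basic analysis

Let $\mu_t=a_t\nabla F(x_t)$, $\xi_t^i=y_t^i-\mu_t$, and $Z_t^i(v)=\sum_{r\le t}\langle\xi_r^i,v_r\rangle$. Honest reports are central, and every central report is within 2V of an honest one. Step 2 therefore leaves honest reports unchanged and ensures $\|\xi_t^i\|_*\le3V$ for all i.

The analysis turns on the two quantities

$$E(u)=\sum_{t=1}^T\langle\mu_t-\bar y_t(\Omega_t),z_t-u\rangle,\qquad Q=\sum_{t=1}^T\gamma_tD_t=4R^2(\gamma_{T+1}-\gamma)\ge\gamma P_T.$$

Assumptions 1 and 3 hold throughout this section.

*Lemma 1 (Descent):* For every realization,

$$A_T\,g_j(w_T)\le\frac{2\beta_jP_T}T,\qquad A_T\big(F(w_T)-F(w^\star)\big)\le\gamma R^2+E(w^\star)-\frac34Q+\frac{2\beta_FP_T}T.$$

*Proof:* See Appendix A. ∎

Under Rules 1 and 2, the definitions give

$$\sum_ic_{t,i}^\kappa=0,\qquad|c_{t,i}^\kappa|\le\frac2m,\qquad\sum_i(c_{t,i}^\kappa)^2\le\frac{4\nu}m,\qquad\|v_t^i\|\le W.\tag{5}$$

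For the third relation, a nonzero sum of squares equals $|\Omega_t\setminus S_t^\kappa|/(|S_t^\kappa||\Omega_t|)$. We also have $\alpha^2\le\nu\le1$ and, by (2),

$$\frac{TV^2}s\max\big\{R^2+W^2(L+\nu K),\ \alpha^2mW^2\big\}\le\mathcal E^2.\tag{6}$$

The adversary can make $z_t$, $u_t^\kappa$, and $\pi_t$ depend on the current honest noise. The next lemma charges this dependence to the movement. Its deviation term involves W and not R, which lets us take union bounds over sets of workers.

*Lemma 2 (Concentration):* Fix $\sigma,\eta,\ell>0$. Let $h_t\in[0,1]$ and $p_{t,i}^\kappa$ be predictable, with $\sum_{i\in H}(p_{t,i}^\kappa)^2\le\sigma^2h_t$.

(i) Under Rules 1 and 2, with probability at least $1-e^{-\ell}$,

$$\sum_{t,\kappa}\pi_t(\kappa)\sum_{i\in H}p_{t,i}^\kappa\langle\xi_t^i,z_t-u_t^\kappa\rangle\le\eta\sum_th_t\Delta_t+\frac{\sigma^2TV^2(R^2+KW^2)}{\eta\mathcal E}+\sigma VW\sqrt{2T\ell}.$$

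(ii) Under any rule, fix $u\in\mathcal W$ (or $u\in\mathcal U$ under Rule 2), and let the coefficients be independent of κ. The same bound holds for $\sum_t\sum_{i\in H}p_{t,i}\langle\xi_t^i,z_t-u\rangle$, with $\gamma D_t$ in place of $\Delta_t$ and 0 in place of K.

*Proof:* See Appendix B. ∎

*Lemma 3 (Averages):* Let $S_1\supseteq\dots\supseteq S_T$ be predictable, and fix u and ℓ as in Lemma 2(ii). With probability at least $1-e^{-\ell}$, the following holds for all $B\ge0$. If $|S_T|>m/2$ and $|Z_t^i(z-u)|\le B$ whenever $i\in S_t\setminus H$, then

$$\sum_t\langle\mu_t-\bar y_t(S_t),z_t-u\rangle\le\frac{\gamma P_T}{16}+32\mathcal E+2VW\sqrt{T\ell/m}+4\alpha B.$$

*Proof:* For the honest workers, apply Lemma 2(ii) with $p_{t,i}=-1/|S_t|$ when $i\in S_t$ and $|S_t|>m/2$, and $p_{t,i}=0$ otherwise. Take $\sigma^2=2/m$, $h_t=1$, and $\eta=1/16$. Since $TV^2R^2/m\le\mathcal E^2$, this gives the first three terms.

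A Byzantine worker belongs to $S_t$ during an initial interval of rounds. Its weights $1/|S_t|$ are nondecreasing and at most 2/m. Summation by parts bounds its contribution by 4B/m. ∎

*Lemma 4 (Tests):* Let $\alpha>0$. Under Rules 1 and 2, the following statements hold for all t with probability at least $1-\delta/4$.

(i) We have $|S_t^\kappa|>m/2$ for $\kappa=H$ under Rule 1, and for every κ under Rule 2.

(ii) Each $i\in\Omega_t$ satisfies $|Z_t^i(v^i)|\le4\tau_T$.

(iii) Under Rule 2, each $i\in S_t^\kappa$ satisfies $|Z_t^i(z-\kappa)|\le4\tau_T$.

*Proof:* See Appendix C. ∎

We can now bound the gradient error. A large error would give some auditor a large score. The weighted score splits into one account per worker, and the tests keep the Byzantine accounts small.

*Lemma 5 (Error bound):* Under each rule, with probability at least $1-\delta$,

$$E(w^\star)\le C\gamma R^2+\gamma P_T/4.$$

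*Proof:* Note that $\mathcal E\le\gamma R^2$. If $\alpha=0$, apply Lemma 3 with $S_t=[m]$ and $\ell=L$. Rule 3 is treated in Appendix D. For Rules 1 and 2, the update of $\pi_t$ implies

$$\sum_\kappa\pi_t(\kappa)X_t^\kappa-\theta\,\mathrm{KL}(\pi_t\|\pi_{t-1})=\theta\log\sum_\kappa\pi_{t-1}(\kappa)e^{X_t^\kappa/\theta}.$$

The right-hand sides sum to $\theta\log\sum_\kappa\pi_0(\kappa)\exp(\sum_tX_t^\kappa/\theta)$, which is at least $\sum_tX_t^\kappa-\theta K$ for each κ. By (5), $q_t^\kappa=\sum_ic_{t,i}^\kappa\xi_t^i$. Substituting (3) shows that every auditor satisfies

$$\sum_tX_t^\kappa\le\mathcal E+\frac2m\sum_{i=1}^mZ_T^i(v^i)+\gamma P_T-M_T.$$

Apply Lemma 2(i) with $p=c$, $\sigma^2=4\nu/m$, $h_t=1$, $\eta=1/16$, and $\ell=L$. By (6), the honest workers contribute at most $M_T/16+67\mathcal E$ to the second term. Since $v_t^i=0$ once i is removed, Lemma 4(ii) bounds the Byzantine contribution by $8\alpha\tau_T$. Hence

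$$\sum_tX_t^\kappa\le68\mathcal E+8\alpha\tau_T+\gamma P_T-\tfrac{15}{16}M_T.\tag{7}$$

For the auditors in Lemma 4(i),

$$E(u)=\sum_t\langle q_t^\kappa,z_t-u\rangle+\sum_t\langle\mu_t-\bar y_t(S_t^\kappa),z_t-u\rangle.$$

Under Rule 1, take $\kappa=H$ and $u=w^\star$. The three-point inequality (9), applied to the updates of $u_t^H$, bounds the first sum by $\sum_tX_t^H+\gamma R^2$. Lemma 3 applies to the second sum with $B=0$ and $\ell=L$.

Under Rule 2, take $u=\kappa$ for each $\kappa\in\mathcal U$. The first sum equals $\sum_tX_t^\kappa$. Lemma 3 applies to all the second sums with $B=4\tau_T$ and $\ell=L+\log N$. As E is affine, the resulting bound extends to $w^\star$.

The total failure probability is at most $3\delta/4$. In both cases, (4), (7), and $\gamma P_T\le M_T$ give

$$\begin{aligned}E(w^\star)&\le\gamma R^2+102\mathcal E+24\alpha\tau_T+\gamma P_T-\tfrac78M_T\\&\le C\gamma R^2+\gamma P_T-\tfrac34M_T\ \le\ C\gamma R^2+\gamma P_T/4.\qquad∎\end{aligned}$$

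## IV. Main results

*Theorem 6 (Optimality gap):* Let Assumptions 1 and 3 hold, for any norm and any $T\ge1$. Run Algorithm 1 with any of the three rules, and let ε be its rate in (2). With probability at least $1-\delta$,

$$F(w_T)-F(w^\star)\le C\Big(\frac{\beta_FR^2}{T^2}+\varepsilon\Big).$$

*Proof:* Lemmas 1 and 5 and $Q\ge\gamma P_T$ give

$$A_T\big(F(w_T)-F(w^\star)\big)\le C\gamma R^2-\frac Q2+\frac{2\beta_FP_T}T.\tag{8}$$

The last two terms have a nonpositive sum because $\gamma\ge4\beta_F/T$. Divide by $A_T\ge T/2$ and substitute γ. ∎

*Theorem 7 (Constraint violation):* Suppose that Assumption 2 also holds, and let $\beta^\star=\sum_j\lambda_j^\star\beta_j$. On the event of Theorem 6, every j satisfies

$$g_j(w_T)\le\frac{C\beta_jR^2}{T^2}\log\Big(e+\frac{\beta^\star}{\gamma T}\Big).$$

Here $\gamma T\ge4\beta_F+VT^{3/2}/(R\sqrt m)$, so the logarithm tends to 1 as T grows. Affine constraints are satisfied exactly.

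*Proof:* Assumption 2 and Lemma 1 bound the left side of (8) from below by $-2\beta^\star P_T/T$. Therefore

$$Q/2\le C\gamma R^2+2(\beta_F+\beta^\star)P_T/T.$$

Put $\rho=P_T/(8R^2)$. Since $1+x\ge e^{x/2}$ on $[0,1]$, step 4 gives $\gamma_{T+1}\ge\gamma e^\rho$. Thus $Q\ge4\gamma R^2(e^\rho-1)$, and

$$2(e^\rho-1)\le C+\Big(4+\frac{16\beta^\star}{\gamma T}\Big)\rho.$$

Using $\rho\le e^{\rho/2}$, we get $e^{\rho/2}\le C(1+\beta^\star/(\gamma T))$. Lemma 1 gives $g_j(w_T)\le32\beta_jR^2\rho/T^2$, and the claim follows. ∎

The lower bounds use standard mixture and Assouad arguments, as in [2], [7], [16]. We prove them here to cover every domain under the bounded-noise assumption.

*Theorem 8 (Lower bounds):* For every algorithm, there are instances with linear losses, no functional constraints, and workers satisfying Assumption 3, on which the following hold.

(i) For any given norm and domain, the gap is at least $\alpha VW/(48\sqrt T)$ with probability at least 3/8.

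(ii) For $\mathcal W=[-1,1]^d$ with the $\ell_\infty$ norm and $d\le mT$, the gap is at least $(V/32)\sqrt{d/(mT)}$ with probability at least 1/7.

*Proof:* See Appendix E. ∎

*Remark 1 (Sharpness):* Let $\alpha\le1/3$ and $\delta=1/10$.

On the cube, take $\phi=\|\cdot\|_2^2/2$ and let $\mathcal U$ be the vertex set. Then $W=2$, $R^2=2d$, and $\varepsilon_2=O\big(V(\sqrt{d/m}+\alpha)/\sqrt T\big)$. This matches Theorem 8 up to an absolute constant.

On the simplex with the $\ell_1$ norm, a multiple of $\|\cdot\|_p^2$ with $p=1+1/\log(ed)$ gives $R^2=O(\log d)$. With $N=d$, we obtain $\varepsilon_2=O\big(V(\sqrt{(\log d)/m}+\alpha)/\sqrt T\big)$.

In any norm, the unit ball has a 1/2-net of at most $5^d$ points. Scaling it by 2W and centering it at $w_0$ gives an admissible $\mathcal U$ of diameter at most 4W. Hence the optimal statistical error is $\Theta(\alpha VW/\sqrt T)$ on every domain once $m\ge(d+R^2/W^2)/\alpha^2$.

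*Remark 2 (Comparison with [1]):* The earlier filter itself loses a factor $\sqrt d$ on the cube. Every admissible φ there has $R^2\ge d/2$: start at 0, randomize one coordinate sign at a time, and use strong convexity. The threshold $I_B$ of [1] is therefore at least $4V\sqrt{dT}$.

Take $T\ge d$, $w_0=0$, no constraints, and a vector v with $\|v\|_1=V\sqrt{d/T}$. Let honest workers report the exact gradient αv, and let the others report $-(1-\alpha)v$. Nobody is removed, the average is zero, and the gap stays at $\alpha V\sqrt{d/T}$.

Near $\alpha=1/2$, Rules 1 and 2 lose a factor $(1-2\alpha)^{-1/2}$. Rule 3 covers this range. Since $s^{-1/2}\le\sqrt{2/m}+4\alpha$, for all $\alpha<1/2$ we have

$$\varepsilon_3\le CV\big(R+W\sqrt{\log(4m/\delta)}\big)\big(m^{-1/2}+\alpha\big)/\sqrt T.$$

*Remark 3 (Computation):* Each worker sends one stochastic gradient per round under all three rules. Rule 1 maintains $\binom m{\alpha m}$ auditors. Rule 2 takes $N\operatorname{poly}(m,d)$ operations per round, which is exponential in d on the cube. Rule 3 takes $O(m^2)$ linear optimizations over $\mathcal W$ per round.

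## V. Conclusion

For Byzantine fractions bounded away from 1/2, the error caused by malicious workers depends on the domain only through its diameter, up to a factor $\sqrt{\log(e/\alpha)}$. Neither noise nor attacks prevent an $O(T^{-2})$ constraint violation. It remains open whether that logarithm can be removed for every norm and every m, and whether the optimal rate on the cube can be attained for (1) in polynomial time.

## Appendix

### A. Proof of Lemma 1

Let $z^+$ minimize $\langle y,\cdot\rangle+\gamma'D(\cdot,z)$ over a closed convex subset of $\mathcal W$ containing u. First-order optimality gives the three-point inequality

$$\langle y,z^+-u\rangle\le\gamma'\big(D(u,z)-D(u,z^+)-D(z^+,z)\big).\tag{9}$$

Let G be convex and β-smooth, and let $l_t$ be its linearization at $x_t$. We have $w_t-x_t=(a_t/A_t)(z_t-z_{t-1})$, $a_t^2/A_t\le2/T$, and $\|z_t-z_{t-1}\|^2\le2D_t$. Hence

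$$A_tG(w_t)\le A_tl_t(w_t)+\frac{2\beta D_t}T\le A_{t-1}G(w_{t-1})+a_tl_t(z_t)+\frac{2\beta D_t}T.$$

For $G=g_j$, step 3 ensures $l_t(z_t)\le0$. Summing proves the first claim.

For $G=F$, convexity gives $a_tl_t(z_t)\le a_tF(w^\star)+\langle\mu_t,z_t-w^\star\rangle$. Since $\gamma_t$ is nondecreasing, (9) gives

$$\sum_t\langle\bar y_t(\Omega_t),z_t-w^\star\rangle\le\gamma_{T+1}R^2-Q=\gamma R^2-\tfrac34Q.$$

Adding $E(w^\star)$ proves the second claim.

### B. Proof of Lemma 2

Condition on $\mathcal F_{t-1}$. Rounds with $h_t=0$ contribute nothing, and for them we set $\Psi_t=0$. Otherwise put $\gamma'=\eta h_t\gamma$ and $\theta'=\eta h_t\theta$, and define

$$\psi^\kappa(x)=\max_{z,u\in\mathcal W}\big\{\langle x,z-u\rangle-\gamma'D(z,z_{t-1})-\gamma'D(u,u_{t-1}^\kappa)\big\}.$$

If the auditor's point is fixed, hold u at that point and omit the last term. The function $\psi^\kappa$ is W-Lipschitz in $\|\cdot\|_*$ and vanishes at zero. It is also $(2/\gamma')$-smooth in that norm, because the conjugate of a $\gamma'$-strongly convex function is $(1/\gamma')$-smooth.

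Let $U^\kappa=\psi^\kappa(\sum_{i\in H}p_{t,i}^\kappa\xi_t^i)$. Add the independent centered summands one at a time and use smoothness. The linear terms have mean zero, so

$$\mathbb EU^\kappa\le\frac{V^2}{\gamma'}\sum_{i\in H}(p_{t,i}^\kappa)^2\le b:=\frac{\sigma^2V^2}{\eta\gamma}.$$

Changing $\xi_t^i$ changes $U^\kappa$ by at most $2|p_{t,i}^\kappa|VW$. Put $\omega=\sigma^2h_tV^2W^2$. The exponential form of McDiarmid's inequality gives

$$\mathbb Ee^{\lambda U^\kappa}\le e^{\lambda b+\lambda^2\omega/2}\qquad(\lambda>0).$$

Subtract $\eta h_t\Delta_t$ from the round-t summand in (i). Whatever the values of $z_t$, $u_t^\kappa$, and $\pi_t$, the result is at most

$$\sum_\kappa\pi_t(\kappa)U^\kappa-\theta'\mathrm{KL}(\pi_t\|\pi_{t-1})\le\Psi_t:=\theta'\log\sum_\kappa\pi_{t-1}(\kappa)e^{U^\kappa/\theta'},$$

by the variational formula for relative entropy.

If $\lambda\theta'\ge1$, Jensen's inequality over κ gives $\mathbb Ee^{\lambda\Psi_t}\le e^{\lambda b+\lambda^2\omega/2}$. If $\lambda\theta'<1$, concavity gives

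$$\mathbb Ee^{\lambda\Psi_t}\le\big(\mathbb Ee^{\Psi_t/\theta'}\big)^{\lambda\theta'}\le e^{\lambda b+\lambda\omega/(2\theta')}.$$

Now use $1/\gamma\le R^2/\mathcal E$ and $1/\theta=K/\mathcal E$. In both cases,

$$\log\mathbb E[e^{\lambda\Psi_t}\mid\mathcal F_{t-1}]\le\lambda\frac{\sigma^2V^2(R^2+KW^2)}{\eta\mathcal E}+\frac{\lambda^2\sigma^2V^2W^2}2.$$

Iterate over t and apply Markov's inequality with $\lambda=\sqrt{2\ell/T}/(\sigma VW)$. This proves (i). For (ii), there is a single variable U and we take $\Psi_t=U$, so no term involving θ arises.

### C. Proof of Lemma 4

Consider the following ways to assign a sequence $\tilde v^j$ to each honest worker j:

(a) $\tilde v^j=v^i$, for a fixed $i\in[m]$;

(b) $\tilde v^j=v^j$;

(c) under Rule 2, $\tilde v^j=z-u$, for a fixed $u\in\mathcal U$.

Call j *exceptional* for an assignment if $|Z_t^j(\tilde v^j)|>\tau_t$ for some t. Let $T_j$ be the first such time, or T if there is none. We show that, with probability at least $1-\delta/4$, every assignment has fewer than s/4 exceptional workers.

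Fix an assignment, a set $J\subseteq H$ of size n, and signs $\chi_j$ for $j\in J$. Define the predictable quantities

$$h_t=\frac1n\sum_{j\in J}\mathbf 1\{t\le T_j\},\qquad p_{t,j}^\kappa=\frac{\chi_j}n\mathbf 1\{t\le T_j\}\,r_{t,j}^\kappa\quad(j\in J),$$

with $p_{t,j}^\kappa=0$ outside J. In the three cases, $r_{t,j}^\kappa$ equals $mc_{t,i}^\kappa/2$, $mc_{t,j}^\kappa/2$, and 1. By (5), $\sum_j(p_{t,j}^\kappa)^2\le h_t/n$. Also, $\sum_th_t\Delta_t=n^{-1}\sum_{j\in J}M_{T_j}$.

Apply Lemma 2 with $\sigma^2=1/n\le4/s$, $\eta=1/(200\alpha)$, and $\ell=3m+K+L$, using part (ii) in case (c). By (6), with probability at least $1-e^{-\ell}$,

$$\frac1n\sum_{j\in J}\chi_jZ_{T_j}^j(\tilde v^j)\le\frac1n\sum_{j\in J}\frac{M_{T_j}}{200\alpha}+\frac{(800+\sqrt{32})\mathcal E}\alpha\le\frac1n\sum_{j\in J}\tau_{T_j}.$$

There are at most $3^m(m+1+e^K)\le e^{3m+K}$ choices of assignment and signed set. The inequality thus holds for all of them with probability at least $1-\delta/4$. Any n exceptional workers, taken with the signs of their first crossings, would contradict it. Each assignment therefore has at most $n-1<s/4$ exceptional workers.

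Since $|H|=m/2+s/2$, cases (a) and (c) imply $|\operatorname{median}_jZ_t^j(v)|\le\tau_t$ for every tested sequence v. The difference $Y_t^j(v)-Z_t^j(v)$ does not depend on j. So $|Z_t^i(v)|\le\tau_t$ implies that i passes along v, and passing implies $|Z_t^i(v)|\le3\tau_t$.

By (b), fewer than s/4 honest workers ever leave $\Omega_t$. By (c), fewer than s/4 more leave any given $S_t^\kappa$ under Rule 2. This proves (i).

A worker covered by (ii) or (iii) passed the relevant test in round $t-1$, unless $t=1$. One further round adds at most 3VW, and $3VW\le\tau_T$ by (6). This proves (ii) and (iii).

### D. Proof of Lemma 5 for Rule 3

We use the auxiliary-sequence argument of [17]. For $j\in H$ and a sign χ, start from $\tilde z_0=w_0$. Let $\tilde z_r$ minimize $\chi\langle\xi_r^j,\cdot\rangle+\gamma'D(\cdot,\tilde z_{r-1})$ over $\mathcal W$, with $\gamma'=V\sqrt{T/2}/R$. By (9) and Young's inequality, for all t and $u\in\mathcal W$,

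$$\sum_{r\le t}\chi\langle\xi_r^j,\tilde z_{r-1}-u\rangle\le\gamma'R^2+\frac{TV^2}{2\gamma'}=VR\sqrt{2T}.$$

Cauchy–Schwarz gives $\sum_{r\le t}|\langle\xi_r^j,z_r-z_{r-1}\rangle|\le V\sqrt{2TP_t}$. Put $\ell=n\log(2em/n)+L$. It follows that $\max_u\chi Z_t^j(z-u)>\tau_t$ forces the martingale

$$\Gamma_t^{j,\chi}=\sum_{r\le t}\chi\langle\xi_r^j,z_{r-1}-\tilde z_{r-1}\rangle$$

to exceed $VW\sqrt{2T\ell/n}$.

Fix n honest workers with signs, and stop each martingale when it first exceeds this level. Their sum consists of nT martingale increments, each bounded by VW. By Azuma's inequality, all n exceed the level with probability at most $e^{-\ell}$. There are at most $(2em/n)^n$ signed sets. Hence, with probability at least $1-\delta/4$, more than m/2 honest workers satisfy $\max_u|Z_t^j(z-u)|\le\tau_t$ for all t.

These workers are never removed. Every worker retained in round t is within $2\tau_t$ of one of them in the pairwise test. Lemma 3 therefore applies with $S_t=\Omega_t$, $u=w^\star$, $B=3\tau_T+3VW$, and confidence parameter L. Finally,

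$$12\alpha V\sqrt{2TP_T}\le\frac{\gamma P_T}8+\frac{576\alpha^2V^2T}\gamma\le\frac{\gamma P_T}8+576\mathcal E,$$

and the remaining terms of $4\alpha B$ are at most $C\mathcal E$ by (2). Thus $E(w^\star)\le\gamma P_T/4+C\mathcal E$.

### E. Proof of Theorem 8

For $0\le\rho\le1/2$, the relative entropy between random signs with means ρ and −ρ is at most $4\rho^2$.

(i) Assume $\alpha>0$. Choose v with $\|v\|_*=1$ such that the range of $\langle v,\cdot\rangle$ on $\mathcal W$ has length W. Let $f(w;\zeta)=V\zeta\langle v,w\rangle/2$, where ζ is a sign with mean ±ρ and $\rho=\alpha/(12\sqrt T)$. At every point, the gaps of these two instances sum to $V\rho W/2$.

Let $\mathbb P_\pm$ be the laws of one worker's T signs. Pinsker's inequality bounds their total variation distance p by α/8. Corrupt each worker independently with probability $p/(1+p)$, and let a corrupted worker draw its signs from $(\mathbb P_\mp-\mathbb P_\pm)_+/p$. Under both instances, each worker's signs then have law $\max(\mathbb P_+,\mathbb P_-)/(1+p)$.

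One instance therefore has gap at least $V\rho W/4$ with probability at least 1/2. By Markov's inequality, more than αm workers are corrupted with probability at most 1/8. Conditioning on a suitable corrupted set of size at most αm proves (i).

(ii) Let all workers behave honestly, and put $\rho=\frac14\sqrt{d/(mT)}$. Draw χ uniformly from $\{\pm1\}^d$. Let ζ equal plus or minus the j-th basis vector with probability $(1\pm\rho\chi_j)/(2d)$, and take $f(w;\zeta)=V\langle\zeta,w\rangle/2$. The gap at w is

$$\frac{V\rho}{2d}\sum_j(1+\chi_jw_j)\le V\rho.$$

Flipping one sign changes the law of all mT samples by at most $4mT\rho^2/d=1/4$ in relative entropy. By Pinsker's inequality, the output satisfies $\mathbb E\chi_jw_j\ge-1/2$. Some χ thus has expected gap at least $V\rho/4$. For that χ, the gap is at least $V\rho/8$ with probability at least 1/7.

## References

[1] D. Ding, X. Wei, H. Yu, and M. R. Jovanović, "Byzantine-resilient distributed learning under constraints," in *American Control Conference*, 2021.

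[2] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Advances in Neural Information Processing Systems*, 2018.

[3] D. Ding, X. Wei, and M. R. Jovanović, "Distributed robust statistical learning: Byzantine mirror descent," in *IEEE Conference on Decision and Control*, 2019.

[4] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[6] G. Malinovsky, Y. Demidovich, and P. Richtárik, "Byzantine-robust Muon: Resilient momentum orthogonalization for distributed learning," arXiv:2611.13137, 2026.

[7] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," arXiv:1711.08113, 2017.

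[8] A. Jain and A. Orlitsky, "A general method for robust learning from batches," arXiv:2002.11099, 2020.

[9] J. Depersin and G. Lecué, "Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms," arXiv:2102.00995, 2021.

[10] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932, 2023.

[11] P. Christiano, "Collaborative prediction with expert advice," arXiv:1603.06265, 2016.

[12] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, vol. 133, 2012.

[13] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization," arXiv:2210.05807, 2022.

[14] A. Ene, H. L. Nguyen, and A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," in *AAAI Conference on Artificial Intelligence*, 2021.

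[15] Z. Lu and Y. Xiao, "First-order methods for stochastic and finite-sum convex optimization with deterministic constraints," arXiv:2506.20630, 2025.

[16] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.
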